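# On the Identifiability of Interaction Kernels from Singular Data on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how singular the distribution of $N$ particles on an $n$-dimensional Riemannian manifold can be before their velocities stop determining the radial interaction kernel. For piecewise smooth kernels, identifiability first fails in codimension $n-1$, on every manifold. For analytic kernels on a complete, simply connected analytic manifold there is a dichotomy. On a compact rank one symmetric space, the critical codimension for large $N$ is the multiplicity of the first nonzero Laplace eigenvalue, which is $n+1$ on the sphere. On every other manifold it is at least $(N-1)/3$, and linear growth is the correct order. The identification of the exceptional manifolds as symmetric spaces uses the recent metric Blaschke theorem. No independence between the particles is assumed.

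## 1 Introduction

Consensus, synchronization and swarming on curved spaces are often modeled by the first-order system

$$
\dot x_i=[\mathbf f_\varphi(X)]_i:=\frac1N\sum_{j\ne i}\varphi\big(d(x_i,x_j)\big)\exp_{x_i}^{-1}x_j,\qquad i=1,\dots,N. \tag{1}
$$

Here $X=(x_1,\dots,x_N)$ is a configuration on a Riemannian manifold $\mathcal M$ with distance $d$, and $\varphi$ is the interaction kernel. If configurations are drawn from a probability measure $\mu$ and their velocities are observed, then learning $\varphi$ amounts to inverting the linear operator $A\varphi=\mathbf f_\varphi\in L^2(\mu)$.

Tang, Tuerkoen and Zhou [1] proved that $A$ has a bounded inverse when the particles are conditionally i.i.d. They also showed that $A=0$ when the particles form a randomly rotated regular simplex on a sphere, and they stressed the role of absolute continuity of $\mu$. Many data sets lie between these cases, since constraints, controlled agents and relaxation to steady states all confine $\mu$ to sets of lower dimension. This suggests two questions.

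**Question 1.** How many dimensions can $\mu$ lose before $A$ can have a null vector?

**Question 2.** How does this number depend on $N$ and on the geometry of $\mathcal M$?

**Related work and contribution.** The coercivity condition of [2, 3] has been verified for Gaussian, Gibbs-type and conditionally i.i.d. laws [1, 2, 4]. Lang and Lu [5] describe the identifiable space in the mean-field limit. The closest work on singular data, besides [1], is that of Hao, Maggioni and Zhong [6]. They recover kernels from steady states, up to scale, under the hypothesis that the null space is one-dimensional. These works do not determine when dimension alone forces identifiability. Our results are as follows.

- For piecewise $C^1$ kernels the critical codimension is exactly $n-1$ (Theorem 3.1).
- For analytic kernels on simply connected analytic manifolds it is at least $(N-1)/3$, except on compact rank one symmetric spaces. There it is eventually constant, and we compute it (Theorem 4.1).
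- In this class, for large $N$, the round sphere is the unique manifold with the smallest critical codimension (Remark 4.8).

Several ingredients have precedents. Equilibria with zero centroid are familiar from coupled oscillators [7]. Bilyk et al. [8] use the fact that an analytic potential is constant once it is constant on an open set. For positive definite kernels, Lemma 4.4 corresponds to the Blaschke property of helical immersions [9, 10]. Nikolayevsky [11] obtains exponential polynomials from finite-dimensional spaces of translates, as we do in Lemma 4.5.

## 2 Notation and Preliminaries

**Notation.** Throughout, $\mathcal M$ is smooth, connected and complete, of dimension $n\ge2$ and diameter $D\le\infty$, and $N\ge3$. Kernels are real functions on $(0,D)$ and may be singular at the endpoints. We write $d_{ij}=d(x_i,x_j)$. The symbol $\dim$ denotes Hausdorff dimension, and
$$\dim\mu=\inf\{\dim S:\mu(S)>0\}.$$
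Analytic means real analytic. The zero set of an analytic map is a countable union of analytic submanifolds [12], so if it is nonempty it contains a submanifold of its own dimension.

### 2.1 Preliminaries in geometry

For a unit tangent vector $v$, let $c(v)\in(0,\infty]$ be the cut time of its geodesic. The function $c$ is continuous. A cut point is either conjugate or is reached by two minimizing geodesics [13, Ch. 13]. Let $\mathcal{CL}(x)$ be the cut locus of $x$, and set
$$\Omega=\{(x,y):y\ne x,\ y\notin\mathcal{CL}(x)\}.$$
This set is open and dense in $\mathcal M^2$. It is connected, being a continuous image of $\{(v,t):0<t<c(v)\}$. The distance is smooth on $\Omega$, and analytic if the metric is.

A compact manifold is *Blaschke* if its injectivity radius equals its diameter. The compact rank one symmetric spaces (CROSS) are Blaschke. The simply connected ones are $\mathbb S^n$, $\mathbb{CP}^m$, $\mathbb{HP}^m$ and $\mathbb{OP}^2$, with any scaling. We use the converse, which is proved in a recent preprint.

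**Metric Blaschke theorem** [14]. *Every connected closed Blaschke manifold of positive dimension is, up to scale, a standard CROSS.*

### 2.2 Interactions and equilibria

We assume that $\mu$ is concentrated on
$$\mathcal C_N=\{X:(x_i,x_j)\in\Omega\text{ for all }i\neq j\},$$
where (1) is defined. As in [1], kernels are measured by
$$\|\varphi\|_{L^2(\rho)}^2=\frac1{N(N-1)}\sum_{i\ne j}\int\varphi(d_{ij})^2d_{ij}^2\,d\mu .$$
Define
$$Z_\varphi=\{X\in\mathcal C_N:\mathbf f_\varphi(X)=0\},\qquad Z^*_\varphi=\{X\in Z_\varphi:\varphi(d_{ij})\ne0\text{ for some }i\ne j\}.$$

**Definition 2.1.** The *critical codimension* of a linear space $\mathcal K$ of kernels is
$$\kappa_N(\mathcal M,\mathcal K)=nN-\sup_{\varphi\in\mathcal K}\dim Z^*_\varphi .$$

This is the number sought in Question 1. If $A\varphi=0$ and $\|\varphi\|_{L^2(\rho)}>0$, then $\mu(Z_\varphi^*)>0$. Hence
$$\dim\mu>nN-\kappa_N(\mathcal M,\mathcal K)\quad\Longrightarrow\quad A\text{ is injective on }\mathcal K\cap L^2(\rho).$$
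Conversely, suppose that $\varphi$ is continuous and $Z_\varphi^*$ contains an $s$-dimensional submanifold. Take the normalized volume of a closed ball in it and average over permutations. This gives an exchangeable $\mu$ with $\dim\mu=s$, $A\varphi=0$ and $0<\|\varphi\|_{L^2(\rho)}<\infty$. For both classes studied below, such a submanifold attains the supremum.

For $\varphi\in C^1$, choose $\Phi$ with $\Phi'(t)=t\varphi(t)$ and put $K=\Phi\circ d$ on $\Omega$. If $u\in T_x\mathcal M$ and $0<|u|<c(u/|u|)$, the gradient of $K$ in its first variable is
$$\nabla_1K(x,\exp_xu)=-\varphi(|u|)\,u. \tag{2}$$
Thus $Z_\varphi$ is the critical set of the energy $E(X)=\sum_{i<j}K(x_i,x_j)$.

Let $\omega=d_xd_yK$ be the mixed derivative, viewed as a function of $\xi\in T_x\mathcal M$ and $\eta\in T_y\mathcal M$. Differentiating (2) gives
$$\omega\big(\xi,(d\exp_x)_uu'\big)=-\varphi(|u|)\langle\xi,u'\rangle\qquad\text{for }u'\perp u. \tag{3}$$

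### 2.3 Preliminaries on rank

The *rank* of a function $F$ on a product $S\times S'$ is the least number of terms in a representation $F(s,s')=\sum_a f_a(s)h_a(s')$. Equivalently, it is the supremum of the sizes of the nonsingular matrices $G=(F(s_a,s'_b))$. If such a matrix becomes singular when a row $s$ and a column $s'$ are added, the Schur complement formula gives
$$F(s,s')=\sum_{a,b}F(s,s_b')\,(G^{-1})_{ba}\,F(s_a,s'). \tag{4}$$
In particular, an analytic function of finite rank has a representation with analytic factors. On a product of connected manifolds, the rank of an analytic function is unchanged by restriction to a nonempty open product. This follows from the identity theorem applied to the determinants.

**Lemma 2.2.** *Let $\mathcal M$ and $\varphi$ be analytic, and let $U,U'$ be nonempty connected open sets with $U\times U'\subset\Omega$. The rank $q(\varphi)$ of $K$ on $U\times U'$ and the rank $r(\varphi)$ of $\omega$ on $TU\times TU'$ do not depend on $U,U'$. Moreover $q(\varphi)\le r(\varphi)+2$.*

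*Proof.* Both ranks define locally constant functions on the connected set $\Omega$. For the inequality, take coordinate balls centered at $x_0$ and $y_0$. Then
$$K(x,y)-K(x,y_0)-K(x_0,y)+K(x_0,y_0)$$
is the double integral of $\omega$ along the segments from $x_0$ to $x$ and from $y_0$ to $y$. It therefore has rank at most $r(\varphi)$. ∎

## 3 On the Critical Codimension for Piecewise Smooth Kernels

Let $\mathcal K_{\rm pw}$ consist of the kernels that are $C^1$ outside a locally finite set of breakpoints in $(0,D)$. For this class, neither the geometry nor the number of particles matters.

**Theorem 3.1.** *For every $\mathcal M$ and every $N\ge3$, we have $\kappa_N(\mathcal M,\mathcal K_{\rm pw})=n-1$.*

*Proof.* Divide $Z^*_\varphi$ into countably many pieces according to which distances $d_{ij}$ equal which breakpoints. Fix a piece. For each pair whose distance is a breakpoint, replace $\varphi(d_{ij})$ in (1) by its constant value on the piece. The resulting vector field is $C^1$ near each point of the piece and vanishes on the piece.

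At such a point some $\varphi(d_{ij})$ is nonzero. By (3), the derivative of the $i$-th component with respect to $x_j$ has rank at least $n-1$. So the piece lies locally in a $C^1$ submanifold of codimension $n-1$. This proves the lower bound.

For the upper bound, work in a small convex ball. Place $x_1,x_2,x_3$ at times $0,\varepsilon,2\varepsilon$ on a geodesic, and place the other particles so that all remaining distances exceed $3\varepsilon$. Choose $\Phi'\in C_c^\infty(0,3\varepsilon)$ equal to $1$ near $\varepsilon$ and to $-1$ near $2\varepsilon$. Consider any nearby configuration in which $x_2$ lies on the segment from $x_1$ to $x_3$. Each of the first three particles feels two opposite forces of equal size, and the others feel none. These configurations form a submanifold of codimension $n-1$ contained in $Z_\varphi^*$. ∎

## 4 Identifiability of Analytic Kernels

The last construction switches off all but three interactions on an open set of configurations. A nonzero analytic kernel cannot do this. Analytic kernels include polynomials, trigonometric polynomials, and Gaussian, Morse and Lennard-Jones kernels. Write $\kappa_N(\mathcal M)$ for the critical codimension of the space of all analytic kernels.

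**Theorem 4.1.** *Let $\mathcal M$ be a complete, simply connected, analytic Riemannian manifold of dimension $n\geq2$.*

*(a) If $\mathcal M$ is not a CROSS, then $\dim Z_\varphi\le nN-(N-1)/3$ for every nonzero analytic kernel $\varphi$, and*
$$\frac{N-1}3\le\kappa_N(\mathcal M)\le nN\qquad\text{for all }N\ge3.$$

*(b) If $\mathcal M$ is a CROSS, then for all large $N$, $\kappa_N(\mathcal M)$ is the multiplicity of the first nonzero eigenvalue of the Laplacian:*

| $\mathcal M$ | $\mathbb S^n$ | $\mathbb{CP}^m$ | $\mathbb{HP}^m$ | $\mathbb{OP}^2$ |
|---|---|---|---|---|
| $\kappa_N(\mathcal M)$ | $n+1$ | $m(m+2)$ | $m(2m+3)$ | $26$ |

*On $\mathbb S^n$ this holds for every $N\ge3n+2$.*

The preprint [14] is used only to pass from "not a CROSS" to "not Blaschke". Part (b) is independent of it. So is part (a) for every manifold that is not Blaschke, including every noncompact one.

In this section $\mathcal M$ is as in the theorem, and $\varphi$ is analytic and nonzero. We first show that a large family of equilibria forces finite rank.

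**Lemma 4.2.** *Suppose that $Z_\varphi$ contains a submanifold $Z$ of codimension $k$ in $\mathcal M^N$, with $3k+2\le N$. Then $r(\varphi)\le k$.*

*Proof.* Since $dE$ vanishes on $Z$, the Hessian of $E$ at any $X\in Z$ annihilates $T_XZ$. Its rank is therefore at most $k$. For $i\ne j$, its value on $\xi\in T_{x_i}\mathcal M$ and $\eta\in T_{x_j}\mathcal M$ is $\omega(\xi,\eta)$.

In product coordinates, $Z$ is locally a graph over $nN-k$ of the coordinates. The other $k$ coordinates belong to at most $k$ particles. At least $N-k\ge 2k+2$ particles can thus be moved independently. Hence the projection of $Z$ to some $2k+2$ particles contains a product of balls
$$U_0\times\dots\times U_k\times U_0'\times\dots\times U_k'.$$
By the bound on the rank of the Hessian,
$$\det\big(\omega(\xi_a,\eta_b)\big)_{0\le a,b\le k}=0\qquad\text{for all }\xi_a\in TU_a,\ \eta_b\in TU_b'.$$

Let $p\le k$ be the least index for which the minor with $0\le a,b\le p$ vanishes identically. If $p=0$, then $\omega=0$ on $TU_0\times TU_0'$. Otherwise, fix $\xi_a,\eta_b$ for $a,b<p$ so that their minor is nonzero. Then (4) shows that $\omega$ has rank at most $p$ on $TU_p\times TU'_p$. In both cases Lemma 2.2 gives $r(\varphi)\le k$. ∎

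Next we extend a kernel of finite rank across the diagonal and the cut locus.

**Lemma 4.3.** *Suppose that $r(\varphi)<\infty$. Then $\Phi$ and $\varphi$ extend to even analytic functions on $\mathbb R$, and $K=\Phi\circ d$ is analytic and of finite rank on all of $\mathcal M^2$. Formulas (2) and (3) hold for every $u\in T_x\mathcal M$.*

*Proof.* Put $q=q(\varphi)$, which is finite by Lemma 2.2.

**Step 1: the diagonal.** Let $B$ be a small convex ball. The set
$$\{(x_0,\dots,x_q,y_0,\dots,y_q)\in B^{2q+2}:x_a\ne y_b\text{ for all }a,b\}$$
is connected, since we have removed finitely many closed submanifolds of codimension $n\geq2$. The function $\det(K(x_a,y_b))$ is analytic on this set. It vanishes when the $x_a$ lie in one ball and the $y_b$ in a disjoint ball, so it vanishes identically.

Choose $x_1,\dots,x_q$ and $y_1,\dots,y_q$ in two such balls with nonsingular matrix. Let $o\in B$ be different from these points. Formula (4) extends $K$ analytically to a neighborhood of $(o,o)$. Restricting $K(o,\cdot)$ to a geodesic through $o$ shows that $\Phi(|t|)$ extends analytically across $t=0$. Thus $\Phi$ is an analytic function of $t^2$ near $0$. Since $d^2$ is analytic near the diagonal, $K$ is analytic on the connected open set $\Omega_0=\Omega\cup\{(x,x):x\in\mathcal M\}$.

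**Step 2: continuation.** For each connected open set $B$ with $B\times B\subset\Omega_0$, let
$$V(B)=\operatorname{span}\{K(\cdot,y)|_B:y\in B\}.$$
This space has dimension $q$. If $B'\subset B$ is connected and open, the restriction of $V(B)$ to $B'$ contains $V(B')$, so the two are equal by dimension. These spaces therefore form a locally constant sheaf. As $\mathcal M$ is simply connected, there are analytic functions $f_1,\dots,f_q$ on $\mathcal M$ that restrict to a basis of every $V(B)$.

By symmetry of $K$, there are constants $c_{ab}$ with
$$K(x,y)=\sum_{a,b}c_{ab}f_a(x)f_b(y)$$
on one product $B\times B$, and hence on $\Omega_0$. The right side extends $K$ to $\mathcal M^2$.

**Step 3: radiality.** For each unit vector $v\in T_x\mathcal M$, the function $t\mapsto K(x,\exp_xtv)$ is analytic on $\mathbb R$ and equals $\Phi(|t|)$ near $0$. It is therefore even, independent of $(x,v)$, and an extension of $\Phi$. Taking minimizing geodesics gives $K=\Phi\circ d$ everywhere. Extend $\varphi$ by $\Phi'(t)/t$. Then (2) extends to all $u$ by analyticity, and (3) follows by differentiation. ∎

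**Lemma 4.4.** *If $r(\varphi)<\infty$, then either $\mathcal M$ is Blaschke or it has no cut points.*

*Proof.* Suppose that $c(v)<\infty$, and put $u=c(v)v$. If $\exp_xu=\exp_x\tilde u$ with $\tilde u\ne u$ and $|\tilde u|=|u|$, then (2) gives $\varphi(|u|)=0$. Otherwise $(d\exp_x)_u$ annihilates some $u'\neq0$, which is orthogonal to $u$ by the Gauss lemma. Then (3) with $\xi=u'$ again gives $\varphi(|u|)=0$.

So $c$ takes values in the countable set $\varphi^{-1}(0)\cup\{\infty\}$. Being continuous on the connected unit tangent bundle, it is constant. If this constant is finite, it is both the injectivity radius and the diameter. ∎

The second alternative does not force symmetry. For example, let $g'$ be a complete metric of constant curvature $-1/4$ on the plane, with distance $d'$. The metric $ds^2+\cosh^2\!s\,g'$ has nonconstant scalar curvature. Yet
$$\cosh d=\cosh s_1\cosh s_2\cosh d'-\sinh s_1\sinh s_2$$
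has finite rank, because $\cosh(d'/2)$ does. We handle this alternative through the growth of $\Phi$.

**Lemma 4.5.** *If $r(\varphi)<\infty$ and $\mathcal M$ has no cut points, then $\Phi(t)$ tends to $+\infty$ or to $-\infty$ as $t\to\infty$.*

*Proof.* Here $d^2$ is analytic on $\mathcal M^2$. Let $\mathcal A$ be the set of even analytic functions $\Psi:\mathbb R\to\mathbb C$ for which $\Psi\circ d$ has finite rank. It is an algebra, it is closed under conjugation, and it contains $\Phi$.

**Step 1: every $\Psi\in\mathcal A$ is an exponential polynomial.** Restricting both variables to one geodesic shows that $\Psi(s-t)$ has finite rank. The translates of $\Psi$ thus span a finite-dimensional space, which contains all derivatives of $\Psi$. So $\Psi$ solves a linear differential equation with constant coefficients. Hence it is a finite sum $\sum_\lambda P_\lambda(t)e^{\lambda t}$ with polynomial coefficients.

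**Step 2: if $\Psi\in\mathcal A$, then $\Psi''\in\mathcal A$.** We may assume that $\Psi$ is nonconstant. Applying Gram–Schmidt in normal coordinates gives a global analytic orthonormal frame. In this frame, let $b(x,y)$ and $H(x,y)$ be the gradient and Hessian of $\Psi\circ d$ in $x$. Their entries have finite rank, with analytic factors.

Let $R$ be the $\mathbb C$-algebra generated by these finitely many factors. It is an integral domain, and $R\otimes_{\mathbb C}R$ embeds in the analytic functions on $\mathcal M^2$. Since $\operatorname{Hess}d$ annihilates $\nabla d$, we have
$$Hb=(\Psi''\circ d)\,b,\qquad b\not\equiv0 .$$
Therefore $\Psi''\circ d$ belongs to the fraction field of $R\otimes R$. It is also integral over $R\otimes R$, being a root of the characteristic polynomial of $H$.

Let $\bar R$ be the normalization of $R$. A product of irreducible normal complex varieties is irreducible and normal [15, §§4.5, 6.14], so $\bar R\otimes\bar R$ is an integrally closed domain. It follows that $\Psi''\circ d\in\bar R\otimes\bar R$. Clearing denominators, we find a nonzero $h\in R$ with
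$$h(x)h(y)\Psi''(d(x,y))\in R\otimes R .$$
So $\Psi''\circ d$ has finite rank on an open product, and hence on $\mathcal M^2$.

**Step 3: all exponents of $\Phi$ are real.** Suppose that an exponent $\lambda\ne0$ occurs in some $\Psi\in\mathcal A$. The even derivatives of $\Psi$ span a finite-dimensional subspace of $\mathcal A$, on which $d^2/dt^2$ has the eigenvalue $\lambda^2$. The corresponding eigenfunction is even, so $\cosh\lambda t\in\mathcal A$.

Now suppose that $\lambda=\sigma+i\tau$ with $\tau\ne0$. Then
$$2|\cosh\lambda t|^2=\cosh2\sigma t+\cos2\tau t\in\mathcal A,$$
and the preceding paragraph gives $\cos2\tau t\in\mathcal A$. In particular, the mixed derivative $\tilde\omega$ of $\cos(2\tau d)$ has finite rank.

Along a geodesic $\gamma$, choose unit normal vectors $\xi_j$ at the points $\gamma(j\pi/|\tau|)$, $j\in\mathbb N$. Apply (3) with the kernel $-2\tau\sin(2\tau t)/t$, using the Gauss lemma. This gives
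$$\tilde\omega(\xi_i,\xi_j)=4\tau^2\delta_{ij},$$
which contradicts finite rank.

The exponents of $\Phi$ are thus real, and they are symmetric about $0$ because $\Phi$ is even. Either the largest is positive, or $\Phi$ is a nonconstant polynomial. The conclusion follows in both cases. ∎

When $r(\varphi)<\infty$, each configuration has an analytic potential $W_X=\sum_{j=1}^NK(\cdot,x_j)$ on $\mathcal M$.

**Lemma 4.6.** *Suppose that $Z_\varphi$ contains a submanifold $Z$ of codimension $k$, with $k+r(\varphi)<N$. Then $W_X$ is constant for some $X\in Z$.*

*Proof.* By (2), $\nabla_1K(x,x)=0$. Hence $dW_X(x_i)=0$ for all $X\in Z$ and all $i$.

The map $X\mapsto dW_X$ takes values in a finite-dimensional space of one-forms. Its differential takes values in the span of the forms $\omega(\cdot,\eta)$, which has dimension $r(\varphi)$. Choose $X\in Z$ at which the restriction of this map to $Z$ has maximal rank. Near $X$, the fiber $Y\subset Z$ through $X$ is a submanifold with
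$$\dim Y\ge nN-k-r(\varphi)>(n-1)N .$$

The space $T_XY$ is contained in the product of its $N$ projections to the spaces $T_{x_i}\mathcal M$. One of these projections must be onto. So the position of some particle covers an open subset of $\mathcal M$ as the configuration ranges over $Y$. The fixed form $dW_X$ vanishes on this open set, and hence everywhere. ∎

*Proof of Theorem 4.1(a).* By the metric Blaschke theorem, $\mathcal M$ is not Blaschke. Suppose that $Z_\varphi$ contains a submanifold of codimension $k<(N-1)/3$. Then $3k+2\le N$, so $r(\varphi)\le k$ by Lemma 4.2. By Lemma 4.6, some $W_X$ is constant.

On the other hand, $\mathcal M$ has no cut points by Lemma 4.4. Lemma 4.5 then shows that $W_X(x)=\sum_j\Phi(d(x,x_j))$ is unbounded. This contradiction proves the dimension bound and the lower bound on $\kappa_N$.

For the upper bound, take one equilibrium from the proof of Theorem 3.1, and a polynomial that agrees with its kernel at the finitely many distances $d_{ij}$. For this polynomial, $Z^*_\varphi$ is nonempty. ∎

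**Corollary 4.7.** *In case (a), suppose that $\dim\mu>nN-(N-1)/3$. Let $\mathcal H\subset L^2(\rho)$ be an $m$-dimensional space of analytic kernels. Then there is $c_{\mathcal H,\mu}>0$ such that*
$$\|A\varphi\|_{L^2(\mu)}\ge c_{\mathcal H,\mu}\|\varphi\|_{L^2(\rho)}\qquad\text{for all }\varphi\in\mathcal H.$$
*Almost surely, the exact velocities at $m$ independent samples from $\mu$ determine every kernel in $\mathcal H$.*

*Proof.* Every nonzero $\varphi\in\mathcal H$ has $\mu(Z_\varphi)=0$. So $A$ is injective on the finite-dimensional space $\mathcal H$, which gives the inequality. If a nonzero kernel has zero velocity at all previous samples, then almost surely it has nonzero velocity at the next one. Each sample therefore lowers the dimension of the common null space until that space is trivial. ∎

### 4.1 Sharpness on specific manifolds

#### 4.1.1 Spheres and projective spaces

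We recall some standard facts about a simply connected CROSS [16, 17]. The Laplace eigenspaces $\mathcal E_\ell$, $\ell\ge0$, are irreducible and pairwise inequivalent under the isometry group. For an orthonormal basis $(e_{\ell a})$ of $\mathcal E_\ell$, the kernel
$$\Pi_\ell(x,y)=\sum_ae_{\ell a}(x)e_{\ell a}(y)$$
is a polynomial of degree $\ell$ in $\cos(\pi d(x,y)/D)$. In terms of rising factorials,
$$m_\ell:=\dim\mathcal E_\ell=\frac{2\ell+\alpha+\beta+1}{\alpha+\beta+1}\cdot\frac{(\alpha+\beta+1)_\ell}{\ell!}\cdot\frac{(\alpha+1)_\ell}{(\beta+1)_\ell}.$$
Here $\alpha=n/2-1$, and $\beta=\alpha,0,1,3$ for the four families respectively. Since $\alpha\geq\beta\geq0$, each factor is nondecreasing in $\ell$. The values of $m_1$ are those in the table.

*Proof of Theorem 4.1(b).*

**Step 1: lower bound.** Suppose that $r(\varphi)<\infty$. By Lemma 4.3, $K$ defines a self-adjoint operator of finite rank that commutes with the isometries. Hence $K$ is a finite sum $\sum_\ell a_\ell\Pi_\ell$. Since $K$ is nonconstant, $a_\ell\neq0$ for some $\ell\geq1$. The forms $de_{\ell a}$ with $\ell\ge1$ are linearly independent, so
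$$r(\varphi)=\sum_{\ell\ge1,\ a_\ell\ne0}m_\ell\ \ge\ m_1 . \tag{5}$$
If $N\ge3m_1-1$, then Lemma 4.2 and (5) exclude families of equilibria of codimension at most $m_1-1$. Thus $\kappa_N\ge m_1$.

**Step 2: upper bound.** Take $K=\Pi_1$. The corresponding $\varphi$ is a nonzero multiple of $\sin(\pi t/D)/t$, which has no zero in $(0,D)$. Let $\iota=(e_{1a})_a:\mathcal M\to\mathbb R^{m_1}$. If $\sum_j\iota(x_j)=0$, then $W_X=0$. Therefore
$$\Big\{X\in\mathcal C_N:\sum_j\iota(x_j)=0\Big\}\subset Z_\varphi^*. \tag{6}$$
By Lemma 7.1 with $\Gamma=\mathcal M^2\setminus\Omega$, this set contains a submanifold of codimension $m_1$ for all large $N$.

**Step 3: the sphere.** On $\mathbb S^n\subset\mathbb R^{n+1}$, the condition in (6) reads $\sum_jx_j=0$. The sum map is a submersion on $\mathcal C_N$, because two distinct tangent hyperplanes span $\mathbb R^{n+1}$.

It has a zero in $\mathcal C_N$ for every $N\ge5$. For odd $N$, take a regular $N$-gon on a great circle. For even $N$, take a regular triangle and a regular $(N-3)$-gon on that circle, rotated so that no two vertices are equal or antipodal. Together with Step 1, this gives $\kappa_N(\mathbb S^n)=n+1$ for $N\ge3n+2$. ∎

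**Remark 4.8.** For $N\ge3n+5$, every manifold in Theorem 4.1 has $\kappa_N\ge n+1$, with equality only for the round sphere. In case (a) this is immediate. The nonspherical projective spaces have $m_1>n+1$, so Lemma 4.2 and (5) exclude every codimension $k\le n+1$.

#### 4.1.2 Euclidean and hyperbolic space

The slope $1/3$ in Theorem 4.1(a) cannot be replaced by a number greater than $1$, in any dimension. In the Euclidean case, the equilibria used below appear in [18].

**Proposition 4.9.** *If $\mathcal M=\mathbb R^n$ or $\mathbb H^n$, then for all large $N$,*
$$\frac{N-1}3\le\kappa_N(\mathcal M)<N+\frac{n(n+3)}2.$$

*Proof.* Only the upper bound remains. Fix $o\in\mathcal M$ and put $x_j=\exp_ou_j$, where the $u_j$ are distinct unit vectors satisfying
$$\sum_ju_j=0,\qquad\sum_ju_ju_j^{\top}=\frac Nn I .$$
These conditions say that the spherical harmonics of degrees $1$ and $2$ sum to zero over the $u_j$. Apply Lemma 7.1 on $\mathbb S^{n-1}$, with $\Gamma$ the diagonal. For large $N$ we obtain a submanifold of such configurations, of codimension $N+n(n+3)/2-1$ in $\mathcal M^N$.

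Let $h(t)=t^2$ on $\mathbb R^n$ and $h(t)=\cosh t$ on $\mathbb H^n$. For a unit vector $v$, the law of cosines gives
$$h\big(d(\exp_osv,x_j)\big)=P(s)-Q(s)\langle v,u_j\rangle,$$
where $(P,Q)=(s^2+1,\,2s)$ and $(\cosh s\cosh1,\,\sinh s\sinh1)$ respectively. For $\Phi=(h-a)^2$, it follows that
$$\frac1NW_X(\exp_osv)=(P(s)-a)^2+\frac{Q(s)^2}n .$$
Since $P'(1)\ne0$, we can choose $a$ so that the derivative of the right side vanishes at $s=1$. All these configurations are then equilibria.

The kernel $\varphi$ has at most one positive zero, and $\mathbb S^{n-1}$ contains at most $n+1$ equidistant points. So the configurations lie in $Z_\varphi^*$ once $N>n+1$. ∎

## 5 Examples Where the Linear Bound Fails

**Controlled agents.** Suppose that $N-j$ particles have a joint density, and the other $j$ are placed by an arbitrary rule, subject to $X\in\mathcal C_N$. Projecting to the first group shows that $\dim\mu\ge n(N-j)$. In case (a), hiding an analytic kernel therefore requires
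$$j\ge\frac{N-1}{3n}.$$
On the sphere, two agents suffice for every $N\ge5$. Indeed, the sum map is already a submersion in $x_1,x_2$. So the manifold (6) projects submersively to the other $N-2$ particles, and a smooth measure on it gives them a joint density. The kernel $\sin t/t$ is a null vector for this measure. The regular simplices of [1] are points of (6) with $N=n+2$.

**Smooth metrics.** Theorem 3.1 shows that analyticity of the kernel cannot be replaced by smoothness. The same holds for the metric. Fix a closed cap on $\mathbb S^n$ disjoint from the great circle used in Section 4.1.1. Remove its center, and multiply the metric by a smooth factor that is at least $1$, equals $1$ outside the cap, and makes the metric complete. The result is a simply connected noncompact manifold.

Consider configurations in (6) close to the polygons constructed above. The round segments between their particles, slightly extended, avoid the cap and remain minimizing. So (1) is unchanged at these configurations, and $\kappa_N\le n+1$ for all $N\ge5$.

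## 6 Conclusion

Identifiability survives a definite loss of dimension in the data. For piecewise smooth kernels the critical codimension is $n-1$. For analytic kernels on simply connected analytic manifolds it grows linearly in $N$, except on the compact rank one symmetric spaces.

Three points remain open here. The best universal slope lies between $1/3$ and $1$. Manifolds that are not simply connected, such as flat tori, need a further argument, since a kernel of locally finite rank need not extend analytically across the cut locus. Finally, Corollary 4.7 does not estimate the coercivity constant.

## 7 Appendix

The following lemma is a nondegenerate version of the existence of averaging sets, due to Seymour and Zaslavsky [19].

**Lemma 7.1.** *Let $\mathcal N$ be a closed connected Riemannian manifold, and let $\Gamma\subset\mathcal N^2$ be closed and nowhere dense. Let $\iota:\mathcal N\to\mathbb R^m$ be smooth, with linearly independent components of mean zero. For all large $N$, the set*
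$$\Big\{X\in\mathcal N^N:\sum_j\iota(x_j)=0,\ (x_i,x_j)\notin\Gamma\text{ for all }i\ne j\Big\}$$
*contains a submanifold of codimension $m$.*

*Proof.* Let $(z_j)$ be an equidistributed sequence. For $a\in\mathbb R^m$, set
$$T_a(z)=\exp_z\big(\nabla\langle a,\iota\rangle(z)\big),\qquad F_N(a)=\frac1N\sum_{j\le N}\iota(T_az_j).$$
By equidistribution and equicontinuity, $F_N$ converges in $C^1$ on the closed unit ball to the mean $F(a)$ of $\iota\circ T_a$. We have $F(0)=0$. The derivative $DF(0)$ is the Gram matrix of the gradients of the components of $\iota$, so it is invertible.

The contraction principle applied to $a\mapsto a-DF(0)^{-1}F_N(a)$ gives zeros $a_N\to0$ of $F_N$, with $DF_N(a_N)\to DF(0)$. Deleting any two summands changes this derivative by $O(1/N)$, uniformly in the pair.

For large $N$, the map $X\mapsto\sum_j\iota(x_j)$ is therefore a submersion at $(T_{a_N}z_j)_{j\le N}$, even with any two variables held fixed. Near this point its zero set is a submanifold of codimension $m$, and its projection to each pair of variables is a submersion. The preimages of $\Gamma$ under these projections are closed and nowhere dense. Removing them proves the lemma. ∎
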